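# Finding a large hidden clique from the eigenvalues of neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a clique on $k$ vertices is planted in the random graph $G(n,1/2)$. Alon, Krivelevich and Sudakov proved that for every fixed $c>0$ and all $k\ge c\sqrt n$ it can almost surely be found in polynomial time. We give a short proof of this theorem. The algorithm outputs the union of all vertex sets of a fixed size whose common neighborhood has a large eigenvalue. Its analysis uses only Hoeffding's inequality and elementary linear algebra, treats all values of $c$ at once, and also shows that the planted clique is the unique largest one.

## 1 Introduction

A set of pairwise adjacent vertices in a graph is called a *clique*. Finding a largest clique is NP-hard [16], which is one reason to study the problem on random inputs. Jerrum [15] and Kučera [17] proposed the model $G(n,1/2,k)$, in which a random set $Q$ of $k$ out of $n$ vertices is made a clique, and each remaining pair is an edge independently with probability $1/2$. The task is to recover $Q$ *almost surely*, meaning with probability $1-o(1)$ as $n\to\infty$.

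The degrees reveal $Q$ when $k$ is a large multiple of $\sqrt{n\log n}$ [17]. Alon, Krivelevich and Sudakov [2] showed that polynomial time suffices whenever $k\ge c\sqrt n$, for any fixed $c>0$. For $c\ge 10$ they use the eigenvalue bound of Füredi and Komlós [11] to approximate the second eigenvector of the graph, round this vector to a set close to $Q$, and then correct the set. For smaller $c$ they guess a few vertices of $Q$ and run this procedure on their common neighbors. The eigenvector estimate can be shortened by using the $\pm1$ adjacency matrix and the Davis–Kahan theorem [3] (see, e.g., [5]), but the rounding, correction and guessing remain.

Several other approaches are known. Feige and Krauthgamer [7] determine the Lovász theta function by constructing a dual solution. Feige and Ron [9] (with success probability $2/3$), Dekel, Gurel-Gurevich and Peres [4] and Mardia [20] filter the vertices by degree over many rounds, and then complete the part of the clique that survives. There are also algorithms based on message passing [5], gradient descent [12] and signed subgraph counts [18].

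The closest earlier argument, and the simplest we know of, reduces recovery to detection. Alon, Andoni, Kaufman, Matulef, Rubinfeld and Xie [1] decide whether $v\in Q$ by testing for a planted clique among the *non-neighbors* of $v$. Mardia [20, Section 1.3] remarks that an eigenvalue test is reliable enough for this purpose. Given a tail bound for the norm of a random matrix, this handles large $c$. To reach every $c$ in the manner of [2], one then runs the reduction for each guess, checks that a correct guess gives a planted instance with better parameters, and proves separately that a candidate which is a $k$-clique must be $Q$.

Here we test the *common neighbors of a small set* $S$, and ask whether all of $S$ lies in $Q$. This removes those further steps, for two reasons. First, the vertices being tested are also the ones that shrink the graph, so small $c$ needs no separate treatment. Second, subsets of a $k$-clique pass the test in every graph. Thus only false acceptances need a probabilistic argument, and ruling them out proves uniqueness as well. The one eigenvalue bound required is proved below in a few lines.

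The ingredients are not new. Passing to common neighbors comes from [2], and deciding membership by a test on a subgraph comes from [1, 20]. The eigenvalue bound is standard. Our proof of it combines the lattice discretization of Kahn and Szemerédi [10] (see also [8]) with the familiar rounding of a multilinear function one coordinate at a time. Our contribution is to replace the successive stages by a single test with a short analysis. With one more paragraph, this analysis also gives the theorem of Feige and Grinberg [6] on cliques of size at least $c\sqrt n$ placed in $G(n,1/2)$ by an adversary.

## 2 The main result

Throughout, $c>0$ is fixed, $c\sqrt n\le k\le n$, and $n$ is sufficiently large in terms of $c$. The graph $G=(V,E)$ is drawn from $G(n,1/2,k)$. We condition on the position of the clique, so $Q$ is a fixed set. Logarithms are natural and $\|x\|$ is the Euclidean norm.

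**Theorem 2.1** *For every fixed $c>0$ there is a deterministic polynomial time algorithm, with input $G$ and $k$, such that the following holds for all large $n$ and all $k\ge c\sqrt n$. With probability at least $1-ne^{-k/18}=1-o(1)$, the algorithm outputs $Q$, and $Q$ is the only clique of $G$ with at least $k$ vertices.*

We use Hoeffding's inequality [14] in the following form. If the $\xi_i$ are independent and uniform in $\{-1,1\}$, $t,\sigma>0$ and $\sum a_i^2\le\sigma^2$, then

$$\Pr\Big[\sum_i a_i\xi_i\ge t\Big]\le e^{-t^2/(2\sigma^2)}. \tag{1}$$

### 2.1 The algorithm

Let $M$ be the signed adjacency matrix of $G$. Its diagonal is zero, and for $u\ne v$ the entry $M_{uv}$ is $1$ if $uv\in E$ and $-1$ otherwise. For a symmetric matrix $B$, write $B[U]$ for the principal submatrix indexed by $U$, and

$$\lambda(B)=\max_{\|x\|=1}x^TBx$$

for the largest eigenvalue. The empty matrix has $\lambda=0$. For $S\subseteq V$, let $N(S)$ be the set of vertices outside $S$ that are adjacent to every vertex of $S$.

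**Algorithm**

**Input:** A graph $G=(V,E)$ and an integer $k\ge c\sqrt n$.

1. Let $s$ be the least positive integer with $2^s\ge 2^{15}/c^2$.
2. For each $S\subseteq V$ of size $s$, *accept* $S$ if $\lambda(M[N(S)])\ge k-s-1$.

**Output:** The union $R$ of the accepted sets.

A set is rejected exactly when the integer matrix $(k-s-1)I-M[N(S)]$ is positive definite. This can be decided exactly from its leading principal minors, so the running time is $n^{s+O(1)}$.

### 2.2 The largest eigenvalue of a neighborhood

If $S\subseteq Q$, then $N(S)$ contains the rest of the clique. If $S\not\subseteq Q$, then $N(S)$ misses a third of the clique, and we show that the random edges cannot make up for this loss.

Let $W$ be obtained from $M$ by replacing the entries in $Q\times Q$ by zeros. The nonzero entries of $W$ above the diagonal are independent uniform signs.

**Proposition 2.2**

*(i) With probability at least $1-(n-k)e^{-k/18}$, every vertex outside $Q$ has fewer than $2k/3$ neighbors in $Q$.*

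*(ii) With probability at least $1-e^{-k^2/2048}$, every set $S$ of size $s$ satisfies $\lambda(W[N(S)])<k/4$.*

**Proof.** A vertex $v\notin Q$ with at least $2k/3$ neighbors in $Q$ has $\sum_{u\in Q}M_{uv}\ge k/3$. By (1) this has probability at most $e^{-k/18}$, which gives (i).

Part (ii) rests on the following lemma, whose proof is given afterwards.

**Lemma 2.3** *For every fixed $U\subseteq V$ and every $t>0$,*

$$\Pr\big[\lambda(W[U])\ge t\big]\le 12^{|U|}e^{-t^2/64}.$$

Fix $S$. The set $N(S)$ is determined by the pairs that meet $S$, so it is independent of $W[V\setminus S]$. Conditioning on $N(S)$ and applying the lemma gives

$$\Pr\big[\lambda(W[N(S)])\ge k/4\big]\le e^{-k^2/1024}\;\mathbb E\,12^{|N(S)|}.$$

The vertices outside $Q\cup S$ belong to $N(S)$ independently, each with probability $2^{-s}$. Since $n/2^s\le k^2/2^{15}$,

$$\mathbb E\,12^{|N(S)|}\le 12^k\,(1+11/2^s)^n\le \exp\big(3k+11k^2/2^{15}\big).$$

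There are at most $n^s$ sets $S$. Hence (ii) fails with probability at most

$$\exp\big(s\log n+3k-21k^2/2^{15}\big)\le e^{-k^2/2048},$$

where we used $s\log n+3k=o(k^2)$. $\Box$

**Proof of Lemma 2.3.** Put $B=W[U]$ and $m=|U|$. We may assume $m\ge1$. Let

$$L=\{y\in\mathbb Z^m:\|y\|\le2\sqrt m\}.$$

By Cauchy–Schwarz, each $y\in L$ has $\sum|y_i|\le 2m$. Since $\sum_{y\in\mathbb Z^m}2^{-\sum|y_i|}=3^m$, it follows that $|L|\le 4^m3^m=12^m$.

Suppose that $\lambda(B)\ge t$, and choose $x$ with $\|x\|=\sqrt m$ and $x^TBx\ge tm$. The diagonal of $B$ is zero, so $x^TBx$ is an affine function of each coordinate when the others are fixed. We can therefore round the coordinates up or down to integers, one at a time, without decreasing its value. This moves $x$ by at most $\sqrt m$, and so produces some $y\in L$ with $y^TBy\ge tm$.

For a fixed $y\in L$, the quantity $y^TBy=\sum_{i<j}2y_iy_jB_{ij}$ is a linear combination of independent uniform signs. The squares of its coefficients sum to at most $2\|y\|^4\le32m^2$. By (1), $\Pr[y^TBy\ge tm]\le e^{-t^2/64}$. Summing over $y\in L$ proves the lemma. $\Box$

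**Proof of Theorem 2.1.** Both conclusions of Proposition 2.2 hold with probability at least $1-ne^{-k/18}$. Assume that they do.

Let $K$ be any clique with at least $k$ vertices, and let $S\subseteq K$ have size $s$. Then $K\setminus S\subseteq N(S)$, and the normalized indicator vector of $K\setminus S$ shows that $\lambda(M[N(S)])\ge|K|-s-1$. Every such $S$ is therefore accepted, so

$$K\subseteq R. \tag{2}$$

Now let $S$ be a set of size $s$ containing a vertex $v\notin Q$, and put $P=N(S)\cap Q$. All vertices of $P$ are neighbors of $v$, so $|P|<2k/3$. The matrix $M[N(S)]-W[N(S)]$ is the ordinary adjacency matrix of a clique on $P$, padded with zeros, so its largest eigenvalue is at most $|P|$. As $\lambda$ is subadditive,

$$\lambda(M[N(S)])\le|P|+\lambda(W[N(S)])<\frac{2k}3+\frac k4<k-s-1. \tag{3}$$

Thus $S$ is rejected, and $R\subseteq Q$. By (2), every clique with at least $k$ vertices lies in $R$ and hence equals $Q$. Taking $K=Q$ gives $R=Q$. $\Box$

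### 2.3 Letting an adversary place the clique

The proof of Theorem 2.1 is complete. We add that the bound in Proposition 2.2(ii) survives a union bound over all positions of the clique. This gives a short proof of Theorem 1.1 of Feige and Grinberg [6], who obtained it by a detailed study of the theta function. The count of exceptional vertices and the final branching step below follow their paper.

**Corollary 2.4** *For every fixed $c>0$ there is a polynomial time algorithm with the following property. If $k\ge c\sqrt n$, then almost surely $G_0=G(n,1/2)$ is such that, for every set $Q$ of $k$ vertices, the algorithm finds a largest clique when given $k$ and the graph obtained from $G_0$ by making $Q$ a clique.*

**Proof.** There are at most $n^k$ sets $Q$, and $n^ke^{-k^2/2048}=o(1)$. So almost surely the conclusion of Proposition 2.2(ii) holds for all of them.

Call $v\notin Q$ *heavy* if it has at least $2k/3$ neighbors in $Q$, and put $b=\lceil20\log n\rceil$. For fixed $Q$, the vertices outside it are heavy independently, each with probability at most $e^{-k/18}$. The probability that some $Q$ has at least $b$ heavy vertices is therefore at most

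$$n^{k+b}e^{-bk/18}\le n^{b-k/9}=o(1).$$

Run the algorithm of Section 2.1. Inequality (3) applies whenever $S$ contains a vertex that is neither in $Q$ nor heavy, so $|R|<k+b$. The inclusion (2) holds in every graph. Hence a largest clique is obtained from $R$ by deleting fewer than $b$ vertices.

To find it, choose a nonadjacent pair in $R$, branch on which of the two vertices to delete, and repeat until a clique or depth $b$ is reached. Some branch deletes only vertices outside a given largest clique, and so ends at that clique. There are at most $2^b=O(n^{14})$ branches, and we output the largest clique found. $\Box$

## 3 Concluding remarks

Since (2) holds in every graph, the algorithm certifies its answer: if $R$ is a clique of size $k$, then it is the unique largest clique. In particular, $k$ need not be given in Theorem 2.1. One can try $k=n,n-1,\dots$ and stop when the output is a clique of the size being tried.

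The proof also gives recovery for $k\ge c\sqrt n$ in the semirandom model of [7], where an adversary may delete edges of $G(n,1/2,k)$ other than those inside $Q$. For a graph $H$, let $\theta(H)$ be the minimum of $\lambda(B)$ over symmetric matrices $B$ with zeros on the diagonal and ones on the edges of $H$. This is one less than the Lovász number [19] of the complement of $H$, and can be computed to within $1/2$ in polynomial time [13]. It is at least $|K|-1$ for every clique $K$ of $H$, it does not increase on passing to a subgraph, and $\theta(G[U])\le\lambda(M[U])$. So the proof of Theorem 2.1 goes through if we accept $S$ when the computed value for its common neighborhood is at least $k-s-3/2$.

The constants were chosen to keep the proof short. For $c\le1$ the running time is $n^{2\log_2(1/c)+O(1)}$, as in [2], but with a larger additive constant in the exponent. The algorithms of [4, 5, 18] are much faster. For $k=o(\sqrt n)$ our argument requires $s$ to grow with $n$, and so does not give a polynomial time algorithm.
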